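\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Decentralized Event-Triggering up to the Exact Sampling Limit for Input-to-State Stable Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies locally Lipschitz state feedback loops whose sensors each measure one state component, transmit asynchronously and receive nothing. We give a local event-trigger that contains no plant data and renders the origin globally asymptotically stable whenever the loop is input-to-state stable with respect to measurement errors. If the continuous loop is also locally exponentially stable, the inter-transmission times have a positive lower bound on each bounded set of initial data. Their lower limit is then at least the exact sampling limit of the unknown loop, that is, the supremum of the interval bounds under which asynchronous sampling preserves local exponential stability. For linear systems, no rule that converges uniformly in the presence of extra transmissions has a better eventual guarantee, even if it uses the model and the full state. Without exponential stability, the corresponding limit for asymptotic stability is attained by a trigger that depends only on a bound for the local decay, and some dependence on the plant is shown to be unavoidable. Two analytic examples illustrate the results.
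\end{abstract}

\section{Introduction}

An event-triggered sensor transmits when its data call for it, rather than at fixed times \cite{tabuada}. The idea is attractive for low energy sensors spread over a plant, but it is difficult to apply there. Each sensor sees one component of the state, and without a receiver it cannot be told the size of the others.

Tallapragada and Chopra \cite[Theorem 2]{TC} solved this problem semi-globally. They assume Input-to-State Stability (ISS) with respect to measurement errors, with locally Lipschitz gains, and combine a local relative threshold with a dwell time. The region of attraction is a compact set chosen in advance. The dwell times are computed from a Lyapunov function and from Lipschitz constants on that set, so they require a model and can be far shorter than the loop tolerates. To reduce this conservatism, \cite{TC} adds communication from the controller to the sensors.

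The main contribution of this paper is an event-trigger that needs neither a model nor such communication. A sensor that was switched on $t$ time units ago, and last transmitted $\tau$ time units ago, transmits when its error reaches
\begin{equation}
\exp\big(-\sqrt{\psi(t)}-\tau\psi(t)\big),\qquad \psi(t)=t/\ln(e+t). \label{eq:intro}
\end{equation}
For locally Lipschitz loops we prove the following.
\begin{itemize}
\item This one rule gives global asymptotic stability for every ISS loop. The same holds for every integral ISS (iISS) loop whose gain is bounded by a power near zero (Theorem \ref{thm:gas}).
\item If the continuous loop is also locally exponentially stable, the inter-transmission times have a positive lower bound on bounded sets of initial data. Eventually they exceed every number below the \emph{exact} maximum allowable transmission interval for local exponential stability. A linear $\psi$ gives exponential convergence in exchange for part of this interval (Theorem \ref{thm:main}).
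\item For Linear Time Invariant (LTI) loops, this eventual guarantee is optimal among all rules that converge uniformly when extra transmissions are forced, including centralized and model based rules (Theorems \ref{thm:lti} and \ref{thm:opt}).
\item Under exactly the hypotheses of \cite{TC}, a trigger of the same type gives global asymptotic stability, positive lower bounds on bounded sets, and eventually the exact interval for local asymptotic stability. Its threshold depends on the loop only through a bound on the local decay (Theorem \ref{thm:slow} and Corollary \ref{cor:TC}). No single local rule gives convergence with a positive dwell time for all such loops (Theorem \ref{thm:no}).
\end{itemize}
The comparison with the exact interval is asymptotic. During the transient our lower bound is positive, but it may be smaller than that of \cite{TC}.

In the literature, the decentralized scheme of \cite{MT} collects synchronous measurements, and the asynchronous scheme of \cite{MC} obtains asymptotic stability by letting the controller update the thresholds. Dolk, Borgers and Heemels \cite{DBH} obtain global results from global Lyapunov conditions. Their dwell times come from an estimate of the maximum allowable transmission interval of the kind derived in \cite{NTC}. Decreasing thresholds are well established \cite{SDJ,LJ}, also for iISS loops \cite{YHC}, and \cite{PANT} uses a decreasing threshold that is reset at events. Our proof of global convergence is the usual argument for such thresholds.

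Among designs for unknown plants, the closest in aim is that of Ilchmann, Ke and Logemann \cite{IKL}, who adapt the sampling period of a linear loop until it is stable. Sufficient sampling intervals and event-triggers can also be computed from recorded data \cite{BWHA,CDBT}, and \cite{SB} gives an event-triggered funnel controller for tracking. To our knowledge, none of these methods is shown to reach the exact sampling limit. The new ingredient here is the product $\tau\psi(t)$ in \eqref{eq:intro}. It makes the closed loop a small perturbation of a time-triggered loop for every sampling interval at once, and the perturbation is far smaller for longer intervals.

Section \ref{sec:setup} states the problem. Section \ref{sec:main} develops the event-triggers, first with and then without exponential stability. Section \ref{sec:lti} treats LTI systems, Section \ref{sec:ex} contains the examples, and Section \ref{sec:conc} concludes.

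\section{Problem Setup}
\label{sec:setup}

The plant and the sampled-data feedback are
\begin{equation}
\dot x=f(x,u),\qquad u=k(x_s),\qquad x\in\mathbb R^n. \label{eq:sys}
\end{equation}
Sensor $i$ measures $x_i$. It is switched on at a time $t_0^i\le0$, and its transmission instants in $[0,\infty)$ are $t_1^i<t_2^i<\cdots$, with $t_{j+1}^i=\infty$ if the $j$th is the last. The controller holds
\[
x_{i,s}(t)=x_i(t_j^i),\qquad t\in[t_j^i,t_{j+1}^i),\quad j\ge1,
\]
and an arbitrary value before $t_1^i$. The measurement error is $x_e=x_s-x$. We write $z=(x,x_s)$ and $F(z)=f(x,k(x_s))$, and call $\dot x=f(x,k(x))$ the \emph{continuous loop}. The initial data have \emph{size at most $R$} if the initial value $z_0$ satisfies $\|z_0\|\le R$ and all $t_0^i\ge-R$.

Weights $a_i\in(0,1]$ specify the desired ratios between the inter-transmission times of different sensors. In the absence of any preference, $a_i=1$.

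We seek event-triggers that use only local information and have two properties.
\begin{itemize}
\item The origin is \emph{globally asymptotically stable}. By this we mean that $\sup_{t\ge0}\|z(t)\|\to0$ as $z_0\to0$, and that solutions are bounded and tend to zero uniformly over bounded sets of $z_0$.
\item The triggers \emph{attain} a number $\theta>0$, which should be as large as possible. This means that for every $R$ there are $T>0$ and $\bar t$ such that, for all initial data of size at most $R$, all $i$ and all $j\ge1$,
\begin{equation}
t_{j+1}^i-t_j^i\ge T,\qquad\text{and}\qquad t_{j+1}^i-t_j^i\ge a_i\theta\ \text{ if } t_j^i\ge\bar t. \label{eq:attain}
\end{equation}
\end{itemize}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{khalil}.

\section{Decentralized Asynchronous Event-Triggering}
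\label{sec:main}

Each result below uses some of the following assumptions.

\medskip
\noindent\textbf{(A1)} The maps $f$ and $k$ are locally Lipschitz, and $f(0,k(0))=0$.

\medskip
\noindent\textbf{(A2)} There are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $\sigma\in\mathcal K\cup\{0\}$ such that, for all bounded measurable $x_e$ and $s\le t$, the solutions of $\dot x=f(x,k(x+x_e))$ satisfy
\[
\|x(t)\|\le\beta(\|x(s)\|,t-s)+\gamma\Big(\sup_{[s,t]}\|x_e\|+\int_s^t\sigma(\|x_e\|)\Big).
\]

\noindent\textbf{(A3)} The origin of the continuous loop is locally exponentially stable.

\medskip
\noindent\textbf{(A4)} There are a smooth function $V$ and $\alpha_1,\alpha_2,\alpha,\gamma_i\in\mathcal K_\infty$, with each $\gamma_i$ locally Lipschitz, such that $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and
\[
\nabla V(x)\cdot F(z)\le-\alpha(|x|)\quad\text{whenever }\gamma_i(|x_{i,e}|)\le|x|\text{ for all }i.
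\]

With $\sigma=0$, (A2) is ISS. An iISS loop \cite{sontag} satisfies (A2) with $\sigma$ equal to its gain. The hypotheses of \cite[Theorem 2]{TC} are (A1) and (A4), and they imply ISS.

Under (A1), let $\ell>0$ be a Lipschitz constant of $F$ on $\|z\|\le1$ for the maximum norm. After any time $s$, a held value is either the one held at $s$ or a later value of the state. Hence, whatever the transmission instants, Gronwall's inequality gives
\begin{equation}
\|z(t)\|\le e^{\ell(t-s)}\|z(s)\| \label{eq:growth}
\end{equation}
as long as the right side is less than $1$.

\subsection{Asynchronous Time-Triggering}

We first define the benchmark. A \emph{$\theta$-schedule} from time $s$ assigns to each sensor $i$ a locally finite set of sampling instants in $(s,\infty)$ that meets every interval $(t,t+a_i\theta]$ with $t\ge s$. The resulting solution of \eqref{eq:sys}, from any $z(s)$, is called \emph{$\theta$-sampled}. We call $\theta$ \emph{admissible} if there are $\delta>0$ and $\beta_\theta\in\mathcal{KL}$ such that all $\theta$-sampled solutions satisfy
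\begin{equation}
\|z(t)\|\le\beta_\theta(\|z(s)\|,t-s)\quad\text{for }t\ge s,\quad\text{if }\|z(s)\|\le\delta. \label{eq:adm}
\end{equation}
We always take $\delta$ so small that $\beta_\theta(\delta,0)\le1$.

Let $\lambda(\theta)$ be the supremum of the $\mu>0$ for which \eqref{eq:adm} holds with $\beta_\theta(r,t)=Cre^{-\mu t}$ for some $C$ and $\delta$. Set $\lambda(\theta)=0$ if there is no such $\mu$. The function $\lambda$ is non-increasing. With $\sup\emptyset=0$, define
\[
\theta^*=\sup\{\theta>0:\theta\text{ is admissible}\},\qquad
\theta_\varepsilon=\sup\{\theta>0:\lambda(\theta)>\varepsilon\theta\}\quad(\varepsilon\ge0).
\]
Thus $\theta^*$ and $\theta_0$ are the exact maximum allowable transmission intervals for local asymptotic and local exponential stability, and $\theta_\varepsilon\uparrow\theta_0$ as $\varepsilon\downarrow0$.

We will use the following test. Suppose that, for some $H,\mu>0$, all $\theta$-sampled solutions with $z(0)$ near the origin satisfy
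\begin{equation}
\|z(H)\|\le e^{-\mu H}\|z(0)\|. \label{eq:contract}
\end{equation}
Then iteration and \eqref{eq:growth} give $\lambda(\theta)\ge\mu$. The first lemma records two standard facts about fast sampling.

\begin{lemma}
\label{lem:fast}
Assume (A1). If (A3) holds, then $\theta_\varepsilon>0$ for every $\varepsilon\ge0$. If $F$ is differentiable at $0$, then $\lambda(\theta)$ is at least its value for the linearized loop.
\end{lemma}

\begin{proof}
Choose $H\ge1$ so that small solutions $y$ of the continuous loop satisfy $\|y(H)\|\le\|y(0)\|/4$. Let $z$ be $\theta$-sampled, with $\theta\le1$ and $r=\|z(0)\|$ small, and let $y(0)=x(0)$. By \eqref{eq:growth}, $\|x_e\|\le2e^{\ell H}r$ on $[0,\theta)$ and $\|x_e\|\le\theta\ell e^{\ell H}r$ on $[\theta,H]$. Since $\|\dot x-\dot y\|\le\ell(\|x-y\|+\|x_e\|)$, Gronwall's inequality gives
\[
\|z(H)\|\le\|x(H)\|+\|x_e(H)\|\le(1/4+C\theta)r
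\]
with $C$ independent of $\theta$. Hence $\lambda(\theta)\ge(\ln2)/H$ for all small $\theta$, which proves the first claim.

For the second, let $\mu>0$ be less than the linearized value of $\lambda(\theta)$. Choose $H$ so that all $\theta$-sampled solutions of the linearized loop contract by the factor $e^{-\mu H}/2$ in time $H$. By \eqref{eq:growth} and Gronwall's inequality, the nonlinear and the linear solution with the same initial value and schedule differ on $[0,H]$ by $o(\|z(0)\|)$, uniformly in the schedule. This gives \eqref{eq:contract}.
\end{proof}

Next we place the dwell times of \cite{TC} below the benchmark. Under (A1) and (A4) there are $w_i>0$, $L>0$ and $D,L_i,D_i\ge0$ such that, near $z=0$,
\begin{equation}
\gamma_i(w_i|x|)\le|x|,\qquad |F(z)|\le L|x|+D|x_e|,\qquad |F_i(z)|\le L_i|x|+D_i|x_e|. \label{eq:const}
\end{equation}
Put $W_i=(\sum_{l\ne i}w_l^2)^{1/2}$. The dwell time $T_i$ of \cite{TC} is the time that the solution of
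\begin{equation}
\dot\phi=p_i(\phi):=L_i+L\phi+(D_i+D\phi)(W_i+\phi) \label{eq:ric}
\end{equation}
takes to go from $0$ to $w_i$. In \cite{TC} the last two bounds in \eqref{eq:const} are only required for errors that are small relative to $|x|$. Our comparison concerns constants valid in a full neighborhood of $z=0$, as Lipschitz constants are.

\begin{lemma}
\label{lem:TC}
Assume (A1), (A4) and \eqref{eq:const}. Then every $\theta<\min_iT_i/a_i$ is admissible. If $\alpha_1,\alpha_2,\alpha$ are multiples of powers near zero, then $\beta_\theta(\delta,t)$ can be taken to decay at least like a negative power of $t$. If they are quadratic near zero, then $\lambda(\theta)>0$.
\end{lemma}

\begin{proof}
We adapt the ratio estimate of \cite{tabuada} and \cite[Lemma 2]{TC} to arbitrary initial errors. Since $a_i\theta<T_i$, there is $\nu_0>0$ such that, for each $i$, the solution of \eqref{eq:ric} from $\nu_0$ stays below $w_i$ on $[0,a_i\theta]$. For a $\theta$-sampled solution with $z(0)\neq0$, set
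\[
\eta(t)=(\sqrt n+2/\nu_0)\|z(0)\|e^{-Lt},\qquad N=\max\{|x|,\eta\},\qquad \nu_i=|x_{i,e}|/N.
\]
Then $\nu_i(0)\le\nu_0$ and $|x(0)|\le\eta(0)$.

Consider the maximal interval on which all $\nu_i\le w_i$ and $z$ stays in the neighborhood where \eqref{eq:const} holds. There $|x_e|\le(W_i+\nu_i)N$ and, almost everywhere, $\dot N\ge-LN-D|x_e|$. It follows that $\dot\nu_i\le p_i(\nu_i)$ almost everywhere. Each sample of sensor $i$ resets $\nu_i$ to zero, so $\nu_i$ stays below a constant smaller than $w_i$. Whenever $|x|\ge\eta$, (A4) gives $\dot V\le-\alpha(|x|)$. Hence $V\le\alpha_2(\eta(0))$. Together with $|x_{i,e}|\le w_iN$, this shows that the maximal interval is $[0,\infty)$ when $z(0)$ is small.

Let $v$ solve $\dot v=-\alpha(\alpha_2^{-1}(v))$ with $v(0)=\alpha_2(\eta(0))$. Comparison on $[t/2,t]$ gives
\[
V(x(t))\le\max\{v(t/2),\,\alpha_2(\eta(t/2))\}.
\]
This bound and $|x_{i,e}|\le w_iN$ imply \eqref{eq:adm}, with the stated rates.
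\end{proof}

\subsection{Decentralized Event-Triggering without a Model}

A \emph{threshold} is a continuous function $\Theta:[0,\infty)^2\to(0,\infty)$ that is non-increasing in each argument and satisfies $\Theta(t,0)\to0$ as $t\to\infty$. Sensor $i$ uses the event-trigger
\begin{equation}
t_{j+1}^i=\inf\Big\{t\ge\max\{t_j^i,0\}:\ |x_{i,e}(t)|\ge\Theta\Big(t-t_0^i,\frac{t-t_j^i}{a_i}\Big)\Big\}, \label{eq:trig}
\end{equation}
where the error is computed with the value held before the new transmission. Only the sensor's own signal and timers appear, so no common time origin is needed. By construction, for $t\ge0$ in $[t_j^i,t_{j+1}^i)$,
\begin{equation}
|x_{i,e}(t)|\le\Theta\big(t,(t-t_j^i)/a_i\big)\le\Theta(t,0). \label{eq:err}
\end{equation}

\begin{theorem}
\label{thm:gas}
Consider the system \eqref{eq:sys}, \eqref{eq:trig} and assume (A1) and (A2). Let $\Theta$ be any threshold with
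\begin{equation}
\int_0^\infty\sigma(\Theta(t,0))\,dt<\infty, \label{eq:int}
\end{equation}
which is no restriction for an ISS loop. Then all solutions exist on $[0,\infty)$ and the origin is globally asymptotically stable. For any $R$ and $\bar t$, the inter-transmission intervals that begin in $[0,\bar t]$ have a common positive lower bound over all initial data of size at most $R$.
\end{theorem}

\begin{proof}
The function $\omega(s)=\Theta(s,0)+\int_s^\infty\sigma(\Theta(t,0))\,dt$ tends to zero. By (A2) and \eqref{eq:err}, on the interval of existence,
\begin{equation}
\|z(t)\|\le\beta(\|x(s)\|,t-s)+\gamma(\omega(s))+\omega(s),\qquad 0\le s\le t. \label{eq:iss}
\end{equation}
Taking $s=0$ bounds $z$ in terms of $R$, so $\|\dot x\|\le v_R$ for some $v_R>0$. If $j\ge1$, $t_j^i\le\bar t$ and $t_{j+1}^i-t_j^i\le1$, then \eqref{eq:trig} gives
\[
v_R\,(t_{j+1}^i-t_j^i)\ge\Theta(\bar t+1+R,1/a_i)>0.
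\]
This proves the last claim. In particular, transmissions do not accumulate and solutions exist for all time.

Taking $s=t/2$ in \eqref{eq:iss} gives uniform convergence. For stability, let $r>0$ and fix $s$ with $\gamma(\omega(s))+\omega(s)\le r/2$. By \eqref{eq:growth}, a small enough $z_0$ gives $\|z\|\le r$ on $[0,s]$ and $\beta(\|x(s)\|,0)\le r/2$. Then \eqref{eq:iss} gives $\|z\|\le r$ after $s$ as well.
\end{proof}

The next lemma is the main step. It applies to every admissible $\theta$, although $\theta$ does not occur in the trigger.

\begin{lemma}
\label{lem:key}
Assume (A1) and let $\theta$ be admissible, with $\delta$ and $\beta_\theta$ as in \eqref{eq:adm}. If a solution of \eqref{eq:sys}, \eqref{eq:trig} satisfies $\|z\|\le\delta$ on $[s,t]$, then
\[
\|z(t)\|\le\beta_\theta(\|z(s)\|,t-s)+\Theta(s,\theta)\,e^{\ell(t-s)}.
\]
\end{lemma}

\begin{proof}
Put $d=\Theta(s,\theta)$. For sensor $i$, mark its transmission instants, and also all instants $t_j^i+ma_i\theta<t_{j+1}^i$ with integers $j\ge0$ and $m\ge1$. The marked instants after $s$ form a $\theta$-schedule. At each of them $|x_{i,e}|\le d$. Indeed, the error is zero at a transmission, and at the other marked instants \eqref{eq:err} applies with second argument at least $\theta$.

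Let $\tilde z$ be the $\theta$-sampled solution with this schedule and $\tilde z(s)=z(s)$. Both $z$ and $\tilde z$ stay in the unit ball on $[s,t]$. Let $\Delta(r)=\max_{[s,r]}\|x-\tilde x\|$. If $r'$ is the last marked instant of sensor $i$ in $(s,r]$, then
\[
x_{i,s}(r)=x_i(r')+x_{i,e}(r'),\qquad \tilde x_{i,s}(r)=\tilde x_i(r').
\]
If there is no such instant, the two held values agree. Thus $\|z(r)-\tilde z(r)\|\le\Delta(r)+d$, and so $\Delta(r)\le\ell\int_s^r(\Delta+d)$. Gronwall's inequality gives $\Delta(t)+d\le de^{\ell(t-s)}$. Applying \eqref{eq:adm} to $\tilde z$ completes the proof.
\end{proof}

In the other direction, a small state keeps the sensors silent.

\begin{lemma}
\label{lem:silent}
Under the hypotheses of Theorem \ref{thm:gas}, let $\theta,R>0$. Suppose that all solutions with initial data of size at most $R$ satisfy
\begin{equation}
2\|x(t)\|<\Theta(t+\theta+R,\theta)\qquad\text{for }t\ge\bar t. \label{eq:small}
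\end{equation}
Then \eqref{eq:attain} holds for these solutions, for some $T>0$.
\end{lemma}

\begin{proof}
Suppose $t_j^i\ge\bar t$ and $t_{j+1}^i-t_j^i\le a_i\theta$. Then \eqref{eq:trig} gives
\[
|x_i(t_j^i)-x_i(t_{j+1}^i)|\ge\Theta(t_j^i+\theta+R,\theta).
\]
By \eqref{eq:small} and monotonicity of $\Theta$, both $|x_i(t_j^i)|$ and $|x_i(t_{j+1}^i)|$ are less than half the right side, a contradiction. Theorem \ref{thm:gas} covers the intervals that begin before $\bar t$.
\end{proof}

Now fix $\bar\Theta>0$ and $\varepsilon\ge0$. Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing, unbounded and continuously differentiable, with $\psi'(t)\to\varepsilon$ as $t\to\infty$. Set
\begin{equation}
\Theta(t,\tau)=\bar\Theta\exp\big(-\sqrt{\psi(t)}-\tau\psi(t)\big). \label{eq:thr}
\end{equation}
The two main choices are $\psi(t)=t/\ln(e+t)$, for which $\varepsilon=0$, and $\psi(t)=\varepsilon t$ with $\varepsilon>0$. Both satisfy \eqref{eq:int} whenever $\sigma(r)=O(r^p)$ near zero for some $p>0$. We can now state the main result.

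\begin{theorem}
\label{thm:main}
Consider the system \eqref{eq:sys}, \eqref{eq:trig} with the threshold \eqref{eq:thr}. Assume (A1)--(A3) and \eqref{eq:int}. Then the origin is globally asymptotically stable, $\theta_\varepsilon>0$, and every $\theta\in(0,\theta_\varepsilon)$ is attained. In particular, for every solution and every sensor that transmits infinitely often,
\[
\liminf_{j\to\infty}\,(t_{j+1}^i-t_j^i)\ge a_i\theta_\varepsilon.
\]
Moreover, for every $\theta<\theta_\varepsilon$ and $R$ there is $C$ such that $\|z(t)\|\le Ce^{-\theta\psi(t)}$ for all $t\ge0$ and all initial data of size at most $R$.
\end{theorem}

\begin{proof}
Stability is Theorem \ref{thm:gas}, and $\theta_\varepsilon>0$ by Lemma \ref{lem:fast}. Fix $R$ and $0<\theta<\theta'<\theta_\varepsilon$. Since $\lambda(\theta')>\varepsilon\theta'$, we may take $\beta_{\theta'}(r,t)=C_0re^{-\mu t}$ with $\mu>\varepsilon\theta'$. Choose $H>0$ with
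\[
C_0e^{-(\mu-\varepsilon\theta')H}\le1/4.
\]
By uniform convergence and $\psi'\to\varepsilon$, there is $s_0$, common to all the solutions considered, such that
\[
\|z(s)\|\le\delta\quad\text{and}\quad e^{\theta'(\psi(s+H)-\psi(s))}\le2e^{\varepsilon\theta'H}\qquad\text{for }s\ge s_0.
\]
Let $y(t)=e^{\theta'\psi(t)}\|z(t)\|$. Since $\Theta(s,\theta')\le\bar\Theta e^{-\theta'\psi(s)}$, Lemma \ref{lem:key} gives
\[
y(s+H)\le\tfrac12y(s)+2\bar\Theta e^{(\varepsilon\theta'+\ell)H},\qquad s\ge s_0.
\]
On $[0,s_0+H]$, $y$ is uniformly bounded. Hence it is uniformly bounded on $[0,\infty)$, that is, $\|z(t)\|\le Ce^{-\theta'\psi(t)}$. This proves the decay estimate.

Since $\psi'$ is bounded, $\psi(t+\theta+R)=\psi(t)+O(1)$. Therefore
\[
\frac{2\|x(t)\|}{\Theta(t+\theta+R,\theta)}\le\exp\Big(-(\theta'-\theta)\psi(t)+\sqrt{\psi(t)}+O(1)\Big)\longrightarrow0
\]
uniformly. Lemma \ref{lem:silent} shows that $\theta$ is attained.
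\end{proof}

\begin{remark}
With \eqref{eq:intro} the bound is the exact limit $\theta_0$. With $\psi(t)=\varepsilon t$, the state converges exponentially at every rate below $\varepsilon\theta_\varepsilon$. By the definition of $\theta_\varepsilon$ and monotonicity, $\lambda(\theta)\le\varepsilon\theta_\varepsilon$ for all $\theta>\theta_\varepsilon$. So no longer bound on the sampling intervals guarantees a faster rate. The designer chooses the ratio $\varepsilon$ of rate to interval, and need not know the function $\lambda$.
\end{remark}

\begin{remark}
\label{rem:forced}
Suppose each sensor is also \emph{forced} to transmit on an arbitrary locally finite set of instants, for example to send status messages, and that these instants count among the $t_j^i$. The proofs use only \eqref{eq:growth}, \eqref{eq:err}, and the inequality in \eqref{eq:trig} at triggered instants. Hence Theorems \ref{thm:gas} and \ref{thm:main} remain valid, with constants independent of the forced instants. The lower bounds then apply to the intervals that end with a triggered transmission.
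\end{remark}

On a prescribed compact set, which is the setting of \cite{TC}, no robustness assumption is needed.

\begin{corollary}
\label{cor:semi}
Assume (A1) and (A3), and let the continuous loop be globally asymptotically stable. For every $R>0$ and all small enough $\bar\Theta$, the origin is stable and the other conclusions of Theorem \ref{thm:main} hold for initial data of size at most $R$.
\end{corollary}

\begin{proof}
Let $\beta_c\in\mathcal{KL}$ bound the solutions of the continuous loop. For $r>0$ choose $H_r>0$ with $\beta_c(r,H_r)\le r/2$. By Gronwall's inequality there is $d_r>0$ such that errors bounded by $d_r$ displace a solution starting in $\|x\|\le r$ by at most $r/2$ during time $H_r$. Under such errors, the solution lies in that ball at all multiples of $H_r$, and $\|x\|\le\beta_c(r,0)+r/2$ throughout.

Take $\bar\Theta\le d_R$. Solutions are then uniformly bounded, and the last claim of Theorem \ref{thm:gas} follows as before. Given $r$, choose $H$ with $\beta_c(R,H)\le r/2$. After a large enough multiple of $H_R$, the errors are below $d_r$ and displace solutions starting in $\|x\|\le R$ by at most $r/2$ during time $H$. So all the solutions are in $\|x\|\le r$ at a common time, and stay below $\beta_c(r,0)+r/2$ afterwards. This is uniform convergence. Stability follows from it and \eqref{eq:growth}. The proofs of Lemma \ref{lem:silent} and Theorem \ref{thm:main} use (A2) only through these properties.
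\end{proof}

\subsection{Decentralized Event-Triggering without Exponential Stability}

The hypotheses of \cite{TC} allow arbitrarily slow convergence. To cover this case, let $b:[0,\infty)\to(0,\infty)$ be any function that tends to zero. Let $\theta^b$ be the supremum of the admissible $\theta$ for which $\delta$ and $\beta_\theta$ can be chosen with $\beta_\theta(\delta,t)\le b(t)$ for all large $t$.

\begin{theorem}
\label{thm:slow}
For every such $b$ there is a threshold, depending only on $b$, with the following property. For every ISS loop satisfying (A1), the triggers \eqref{eq:trig} render the origin globally asymptotically stable and attain every $\theta\in(0,\theta^b)$. For any countable family of loops with given weights, $b$ can be chosen so that $\theta^b=\theta^*$ for all of them.
\end{theorem}

\begin{proof}
Start with $\Phi_0=1$. Choose recursively a non-decreasing sequence $H_m\ge m$ and numbers $\Phi_m$ with
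\[
b(H_m)\le\Phi_m/8,\qquad \Phi_{m+1}=\Phi_me^{-mH_m}/8.
\]
Put $s_0=0$ and $s_p=2\max\{s_{p-1},H_{p^2}\}$ for $p\ge1$. Let $\Phi$ and $\psi$ be the piecewise linear functions with $\Phi(m)=\Phi_m$ and $\psi(s_p)=p$. Then
\[
\Theta(t,\tau)=\Phi\big(\sqrt{\psi(t)}+\tau\psi(t)\big)
\]
is a threshold, and Theorem \ref{thm:gas} gives stability.

Fix $R$ and $\theta<\theta^b$, and choose $\theta'>\theta$ from the set that defines $\theta^b$. For $t\in[s_p,s_{p+1}]$ put $m=\lfloor\theta'(p-1)\rfloor-1$ and $s=t-H_m$. For large $p$ we have $\ell\le m\le p^2$, so $s\ge s_p/2\ge s_{p-1}$. Consequently $\Theta(s,\theta')\le\Phi_{m+1}$. For large $p$ we also have $\|z\|\le\delta$ on $[s,t]$ and $\beta_{\theta'}(\delta,H_m)\le b(H_m)$. Lemma \ref{lem:key} then gives
\[
\|z(t)\|\le b(H_m)+\Phi_{m+1}e^{\ell H_m}\le\Phi_m/4.
\]
On the other hand, $t+\theta+R\le2t\le s_{p+2}$ and $\sqrt{p+2}+\theta(p+2)\le m$ for large $p$. Hence $\Theta(t+\theta+R,\theta)\ge\Phi_m$, and Lemma \ref{lem:silent} applies.

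For the last claim, list the functions $\beta_\theta(\delta,\cdot)$, one for each loop of the family and each rational admissible $\theta$, as $b_1,b_2,\dots$. Choose $r_l\uparrow\infty$ so that $b_1,\dots,b_l\le1/l$ on $[r_l,\infty)$. Set $b=1/l$ on $[r_l,r_{l+1})$, and $b=1$ before $r_1$. Then each $b_l$ is eventually bounded by $b$.
\end{proof}

\begin{corollary}
\label{cor:TC}
Assume (A1) and (A4). Then $\theta^*\ge\min_iT_i/a_i>0$ for any dwell times $T_i$ obtained from \eqref{eq:const}--\eqref{eq:ric}. There is a threshold for which the origin is globally asymptotically stable and every $\theta\in(0,\theta^*)$ is attained.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:TC} with Theorem \ref{thm:slow} for a family of one loop.
\end{proof}

\begin{remark}
With weights proportional to the $T_i$, the inter-transmission times of each sensor have lower limit at least $T_i$. The constants in \eqref{eq:const} may be taken on an arbitrarily small neighborhood of the origin. So the comparison includes the improved dwell times that \cite[Theorem 3]{TC} obtains by communicating with the sensors. By Lemma \ref{lem:TC}, the single choice $b(t)=1/\ln(e+t)$ gives $\theta^b\ge\min_iT_i/a_i$ for all loops whose $\alpha_1,\alpha_2,\alpha$ are multiples of powers near zero.
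\end{remark}

The threshold in Corollary \ref{cor:TC} cannot be the same for all loops, and no other local mechanism avoids this. A \emph{local rule} for sensor 1 is any map that assigns to each continuous signal $x_1(\cdot)$ a set of transmission instants, where the instants in $[0,t]$ depend only on the signal on $[0,t]$. We take $x_s(0)=x(0)$.

\begin{theorem}
\label{thm:no}
Consider the loops with $n=4$ and $k(x)=x_1$ that satisfy (A1) and (A4). Suppose a local rule for sensor 1 makes every solution of every such loop converge to zero. Then, for one such loop and one solution, the inter-transmission times of sensor 1 have no positive lower bound.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of loops.} Write $x=(x_1,v,q)$ with $v\in\mathbb R^2$. For $m\ge1$ let $\rho_m=4^{-m}$ and $I_m=[3\rho_m/4,5\rho_m/4]$. Take a smooth function $\chi$ that equals $1$ on $[3/4,5/4]$ and has support in $(1/2,2)$. Define
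\[
Y(v)=\sum_{m\ge1}e^{-m^2}\chi(|v|/\rho_m)\,\frac{v_1}{|v|},\qquad Y(0)=0.
\]
The terms have disjoint supports, and their derivatives of order $p$ are $O(4^{mp}e^{-m^2})$. So $Y$ is smooth and $|Y(v)|\le C|v|$.

Given $d_m\ge0$, let
\[
g=\min\big\{1,\ d_m+4\big||v|/\rho_m-1\big|\big\}\quad\text{if }|v|\in I_m,
\]
and let $g=1$ if $|v|$ lies in no $I_m$. With $J$ the rotation by $\pi/2$ and $G\ge0$, consider
\begin{equation}
\dot v=Jv-gv,\qquad \dot x_1=Y(v)-x_1+\nabla Y(v)\cdot(Jv-gv),\qquad \dot q=-q+G|u-x_1|. \label{eq:bad}
\end{equation}
The function $g$ is continuous for $v\ne0$, and $|v||\nabla_vg|\le5$ almost everywhere. So (A1) holds. The function $V=(x_1-Y(v))^2+|v|^2+q^2$ is smooth, lies between two positive multiples of $|x|^2$, and satisfies
\[
\dot V=-2(x_1-Y(v))^2-2g|v|^2-2q^2+2Gq|x_{1,e}|.
\]

We use two types of loops. In the first, $G=0$ and all $d_m$ are positive constants. Then $-\dot V$ is continuous, positive definite and radially unbounded, so (A4) holds.

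In the second, $d_1,\dots,d_{m-1}$ are positive constants, $d_m=\max\{0,1-q\}$, and $d_l=1$ for $l>m$. Here (A1) still holds. The function $g$ has a positive lower bound outside the set where $q>1/2$ and $|v|\in I_m$, and on that set $q^2\ge|v|^2$. Hence $\dot V\le-c|x|^2+2G^2x_{1,e}^2$ for some $c>0$. So (A4) holds with linear $\gamma_i$, for every $G$.

We always start from $v(0)=(1,0)$ and $x_1(0)=Y(v(0))=0$. Then $x_1=Y(v)$ and $v(t)=\rho(t)(\cos t,\sin t)$, where $\dot\rho=-g\rho$.

\emph{Step 2: a persistent oscillation forces close transmissions.} Fix positive $d_1,\dots,d_{m-1}$, and let $y_m$ be the signal $x_1$ obtained with $d_m=0$. In this case $\rho$ decreases to $\rho_m$. Hence $y_m(t)=e^{-m^2}\cos t$ from the time $s_m$ at which $\rho$ enters $I_m$. We claim that on $y_m$ the rule makes two transmissions less than $1/m$ apart.

Suppose not. Then every interval $[t-1,t]$ with $t\ge s_m+1$ contains a subinterval of length $1/(2m)$ on which the held value is constant. On intervals of that length, the $L^1$ distance of the cosine from the constants has a positive lower bound, by continuity and periodicity. So $\int_{t-1}^t|x_{1,e}|\ge c_m$ for some $c_m>0$. With $G=e/c_m$ and $q(0)=e^{s_m+1}$, the last equation in \eqref{eq:bad} gives $q\ge1$ at all times. Then $\max\{0,1-q\}=0$ throughout, so the loop of the second type has a solution with $x_1=y_m$. This solution does not converge, a contradiction.

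\emph{Step 3: choice of the $d_m$.} Suppose $d_1,\dots,d_{m-1}$ have been chosen. Let $s_m'\ge s_m$ be a time by which the two transmissions of Step 2 have occurred. By continuous dependence, choose $d_m>0$ so small that $\rho$ stays in $I_m$ on $[s_m,s_m']$. Then $x_1=y_m$ on $[0,s_m']$, whatever the later $d_l$ are. The resulting loop is of the first type. By causality, for every $m$ its solution has two transmissions less than $1/m$ apart.
\end{proof}

\section{Linear Time Invariant Systems}
\label{sec:lti}

We now specialize to
\begin{equation}
\dot x=Ax+Bu,\qquad u=Kx_s,\qquad A+BK\text{ Hurwitz}. \label{eq:lti}
\end{equation}
Consider any transmission rule, which may use $A$, $B$, $K$ and the full state, and allow forced transmissions as in Remark \ref{rem:forced}. We say that the rule \emph{guarantees} $\theta$ if the following hold over all solutions with $x_s(0)=x(0)$, $\|x(0)\|\le1$ and $t_0^i=0$, and over all choices of forced instants.
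\begin{itemize}
\item[(i)] Transmissions do not accumulate, and $z(t)\to0$ uniformly.
\item[(ii)] There is a common $\bar t$ such that every inter-transmission interval of sensor $i$ that begins at or after $\bar t$, and ends with a triggered transmission, has length at least $a_i\theta$.
\end{itemize}

\begin{theorem}
\label{thm:lti}
For every loop \eqref{eq:lti}, the triggers \eqref{eq:trig} with the threshold \eqref{eq:intro} render the origin globally asymptotically stable. They attain and guarantee every $\theta\in(0,\theta^*)$.
\end{theorem}

\begin{proof}
Assumptions (A1)--(A3) hold with $\sigma=0$. If $\theta$ is admissible, choose $H$ with $\beta_\theta(\delta,H)\le\delta/2$. By linearity, $\|z(H)\|\le\|z(0)\|/2$ for all $\theta$-sampled solutions, so $\lambda(\theta)>0$. Hence $\theta_0=\theta^*$. Now apply Theorem \ref{thm:main} and Remark \ref{rem:forced}.
\end{proof}

Neither knowledge of the model nor centralized sensing improves this guarantee.

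\begin{theorem}
\label{thm:opt}
For every loop \eqref{eq:lti}, if some rule guarantees $\theta$, then $\theta\le\theta^*$.
\end{theorem}

\begin{proof}
Fix $0<\theta'<\theta''<\theta$. Let $\mathcal G(\theta')$ be the set of initial values in $\mathbb R^{2n}$ from which the $\theta'$-sampled solutions tend to zero uniformly over the schedules. Define $\mathcal G(\theta'')$ likewise. For a fixed schedule the solution is linear in its initial value, so both sets are subspaces.

Force all sensors to transmit on a grid of $[0,\bar t]$ that contains $\bar t$. As the mesh tends to zero, $x(\bar t)\to e^{(A+BK)\bar t}x(0)$, whatever other transmissions the rule makes. Take a fine grid and let $x(0)$ run through the coordinate vectors. We obtain states $z(\bar t)=(\xi,\xi)$ with $\xi$ running through a basis of $\mathbb R^n$. If the forced instants after $\bar t$ form a $\theta''$-schedule, then by (ii) the rule makes no further transmission. By (i), $\mathcal G(\theta'')$ contains these states, and hence all states $(\xi,\xi)$.

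Choose $h>0$ so small that $h+a_i\theta'\le a_i\theta''$ for all $i$, and that the matrices
\[
E=\int_0^he^{As}\,ds\,(A+BK)\qquad\text{and}\qquad I+E
\]
are invertible. Start from $(\xi,\xi)$ and take no sample before time $h$, so that $x(h)=(I+E)\xi$. If all sensors sample at $h$, then $x_e(h)=0$. If all but sensor $i$ sample, then $x_e(h)$ is $-(E\xi)_i$ times the $i$th coordinate vector.

In both cases, appending any $\theta'$-schedule yields a $\theta''$-schedule. So the states reached at time $h$ belong to $\mathcal G(\theta')$. They span $\mathbb R^{2n}$, because $E$ and $I+E$ are invertible. By linearity, \eqref{eq:contract} then holds for all $\theta'$-sampled solutions, for some $H$ and $\mu$. Thus every $\theta'<\theta$ is admissible.
\end{proof}

\begin{remark}
Theorem \ref{thm:opt} does not cover rules that rely on a particular pattern of sampling instants and fail when extra transmissions occur. Also, for a known LTI loop the design of \cite{TC} is scale invariant, and its dwell time holds from the start for all initial states. The triggers \eqref{eq:trig} do not come with these two guarantees.
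\end{remark}

\section{Examples}
\label{sec:ex}

In both examples $a_i=1$ and $\psi(t)=t/\ln(e+t)$.

\subsection{Linear System Example}

Take $\dot x=u$ and $u=-x_s$ in $\mathbb R^n$. Over an inter-transmission interval of length $h$, the component $x_i$ is multiplied by $1-h$. For $\theta<2$ there is $\mu>0$ with $|1-h|\le e^{-\mu h}$ on $[0,\theta]$, while sampling with period $2$ gives no convergence. So $\theta^*=2$, and by Theorem \ref{thm:lti} the inter-transmission times have lower limit at least $2$. If the lower limit exceeds $2$, then $x_i$ can converge only when some sample is exactly zero. Hence the bound is sharp here even without forced transmissions.

For the design of \cite{TC}, necessarily $\sum_iw_i^2<1$. Otherwise, take $x$ a small multiple of $(w_1,\dots,w_n)$ and $x_e=-x$. Then $|x_{i,e}|\le w_i|x|$ for all $i$ and $\dot x=0$, which contradicts (A4). Since $L_i\ge1$, \eqref{eq:ric} gives $T_i\le w_i$. Thus $\min_iT_i<1/\sqrt n$ for every choice of Lyapunov function. The eventual guarantee obtained here is larger by a factor of more than $2\sqrt n$.

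\subsection{Nonlinear System Example}

The nonlinear example of \cite{TC} is
\[
\dot x_1=x_2,\qquad \dot x_2=-x_2+x_1^3+u,\qquad k(x)=-5x_1-3x_2-x_1^3.
\]
Its continuous loop is linear and Hurwitz, so Corollary \ref{cor:semi} applies. We bound $\theta_0$ from below using Wirtinger's inequality, a familiar tool for sampled-data systems \cite{LF}.

The linearized loop is $\dot x_1=x_2$, $\dot x_2=-5x_1-4x_2+\zeta$, where $\zeta=-5x_{1,e}-3x_{2,e}$. Let $U=20x_1^2+10x_1x_2+4x_2^2$, which is positive definite. Expanding $\zeta^2=(\dot x_2+4x_2+5x_1)^2$ and applying the Cauchy--Schwarz inequality gives
\[
\dot U+25x_1^2+6\dot x_1^2+\dot x_2^2=\zeta^2\le\tfrac{79}{6}\,(6x_{1,e}^2+x_{2,e}^2).
\]
Consider a $\theta$-sampled solution. From a sample of sensor $i$ up to any time not later than its next sample, Wirtinger's inequality gives $\int x_{i,e}^2\le(2\theta/\pi)^2\int\dot x_i^2$. The intervals before the first samples contribute $O(\|z(0)\|^2)$. With $\kappa=\frac{79}{6}(2\theta/\pi)^2$, integration yields
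\[
U(x(t))+\int_0^t\big(25x_1^2+(1-\kappa)(6\dot x_1^2+\dot x_2^2)\big)\le C\|z(0)\|^2.
\]
If $\kappa<1$, it follows that both $\sup_t\|z(t)\|^2$ and $\int_0^\infty\|z\|^2$ are at most $C'\|z(0)\|^2$. Applying the first bound from each intermediate time gives $t\|z(t)\|^2\le C'^2\|z(0)\|^2$, and hence \eqref{eq:contract}. By Lemma \ref{lem:fast}, the nonlinear loop has
\[
\theta_0\ge\frac\pi2\sqrt{\frac6{79}}>0.43.
\]

So on any prescribed compact set, with $\bar\Theta$ small enough, all inter-transmission times of both sensors eventually exceed $430$ ms. For the compact set used in \cite{TC}, the dwell times obtained there are $4$ ms and $3.4$ ms. With communication from the controller, \cite{TC} reports averages of $50.5$ ms and $31.1$ ms over a ten second simulation. Those figures include the transient, whereas ours applies after it.

\section{Conclusions}
\label{sec:conc}

We have given one local event-trigger that globally asymptotically stabilizes every locally Lipschitz loop that is ISS with respect to measurement errors. The sensors need no model and no receiver. Under local exponential stability, the inter-transmission times have a positive lower bound on bounded sets, and their lower limit is at least the exact sampling limit for that property. For LTI loops this is optimal among rules that converge uniformly under forced transmissions. For slowly converging loops, a bound on the decay suffices to design the threshold, and some information on the plant is necessary.

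The length of the transient and the lower bound during it depend on the plant, and we have not optimized them. The thresholds tend to zero, so persistent noise or disturbances would require a positive floor. The effect of such a floor, and that of transmission delays, on the attainable intervals remains open.

\end{document}
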